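# Noisy Labels or Overlapping Classes? Statistical-Computational Tradeoffs in Estimating the Degree of Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian classification model of Yi et al. (2016), each label is kept with probability $\alpha$ and is otherwise replaced by a coin flip. We ask how many samples are needed to estimate $\alpha$ itself. We determine this number up to a constant factor for every $\alpha$, every sparsity and every bounded signal strength, with a well-conditioned covariance that may be known or unknown. Within the low-degree framework, we also locate the computational boundary up to a factor $d^{o(1)}$, where $d$ is the dimension. For a dense signal with constant strength and constant $\alpha$, the answer is $d^{2/3}$ when the covariance is known and $d^{3/4}$ when it is not. Label quality can therefore be measured long before any linear classifier beats random guessing. At both scales we find the exact limiting risk of testing whether the labels are clean.

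## 1 Introduction

Labels may correlate weakly with covariates for two reasons: the classes overlap, or the labels are wrong. Better annotation helps only in the second case, so one would like to tell the two apart from the data.

We study this question in the model of Yi et al. (2016). The true class $Z\in\{\pm1\}$ is uniform, the covariate is $X\sim N(m+Z\mu,\Sigma)$ with $\mu\in\mathbb R^d$ an $s$-sparse vector, and the observed label $Y$ has correlation $\alpha$ with $Z$. Yi et al. describe how $\alpha$ affects the detection of $\mu$. We make $\alpha$ the target of inference.

The covariance of $Y$ and $X$ is $\alpha\mu$, which does not separate $\alpha$ from $\|\mu\|$. The obvious remedy is to learn the direction of $\mu$ and examine the clusters along it. For dense $\mu$ this takes order $d$ samples. We show that a direction with vanishing correlation with $\mu$ can be enough, and that projecting on one such direction is optimal.

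Let $\theta$ be the order of $\|\mu\|^2$. Put $k=2$ if $\Sigma$ is known and $k=4$ if it is unknown. Define

$$
\ell=\begin{cases}\sqrt d\vee(\alpha^2d^2/\theta)^{1/3},&k=2,\\[2pt] \sqrt d\vee\big[(d^3/\theta^2)^{1/4}\wedge(\alpha^2d^4/\theta^3)^{1/5}\big],&k=4,\end{cases}
\qquad
F(x)=\begin{cases}x^2,&k=2,\\ \alpha^2x^3\vee x^4,&k=4.\end{cases}
$$

Define also four sample sizes:

$$
n_0=\frac1{\alpha^2\theta\wedge F(\theta)},\quad
n_{\rm lab}=\frac{s\log(1+\ell/s)}{\alpha^2\theta},\quad
n_{\rm unl}=\frac{s\log(ed/s)}{\theta^k},\quad
\bar n_{\rm unl}=\frac{(s\wedge\sqrt d)^k}{\theta^k}.
$$

Here $n_0$ is the cost of the problem in one dimension, and $n_{\rm lab}$ is the cost of finding a useful direction from the labels. The last two are the costs of finding it without labels, by exhaustive search and in polynomial time. The information-theoretic and computational boundaries are

$$
n^*=n_0\vee(n_{\rm lab}\wedge n_{\rm unl}),\qquad \bar n^*=n_0\vee(n_{\rm lab}\wedge\bar n_{\rm unl}).\tag{1.1}
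$$

For any fixed $\delta>0$ they delimit three regimes.

(i) If $n\ll n^*$, no estimator of $\alpha$ is consistent.

(ii) If $n^*\ll n\le d^{-\delta}\bar n^*$, a consistent estimator exists, but low-degree polynomials cannot distinguish $\alpha$ from $\alpha/1.1$, in the sense of §2.2.

(iii) If $n\ge d^{\delta}\bar n^*$, a polynomial-time estimator is consistent.

For $s=d$ and constant $\theta$, the boundaries have the following orders.

| Covariance | Supervision | $n^*$ | $\bar n^*$ |
|---|---|---|---|
| known | $d^{-1/4}\le\alpha\le1$ | $d^{2/3}\alpha^{-4/3}$ | $d^{2/3}\alpha^{-4/3}$ |
| known | $d^{-1/2}\le\alpha\le d^{-1/4}$ | $d$ | $d$ |
| unknown | $d^{-1/8}\le\alpha\le1$ | $d^{3/4}\alpha^{-2}$ | $d^{3/4}\alpha^{-2}$ |
| unknown | $d^{-1/2}\le\alpha\le d^{-1/8}$ | $d$ | $d^{4/5}\alpha^{-8/5}$ |

### 1.1 More Related Work, Our Contribution, and Notation

Noise rates are usually estimated from the extremes of a learned class probability or likelihood ratio (Scott et al., 2013; Menon et al., 2015; Liu and Tao, 2016). In our sublinear regime these functions cannot be learned. When $m=0$, the vector $YX$ is an unbalanced symmetric Gaussian mixture. Weinberger and Bresler (2022) analyze EM for its weight when a mean vector is supplied.

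It is known that some functionals can be estimated before the underlying vector (Collier et al., 2017; Kong and Valiant, 2018). Here the quadratic statistics of that literature estimate the product $\alpha\|\mu\|$ from order $\sqrt d$ samples. Our lower bounds show that separating the two factors costs polynomially more.

The rates without labels, and the methods that attain them, come from work on mixtures and sparse PCA (Cardoso, 1989; Johnstone and Lu, 2009; Verzelen and Arias-Castro, 2017; Fan et al., 2018; Brennan and Bresler, 2019; Davis et al., 2021). We claim no novelty for those ingredients. Ţifrea et al. (2023) and Azar and Nadler (2024) study whether clean labels and unlabeled data together help to learn $\mu$.

The closest analogue of our argument is in random graphs. Bresler and Jiang (2023) test a planted dense subgraph against a null with the same edge density, using the second moment of the degrees. Our statistic for known covariance plays the same role. Rush et al. (2023) study low-degree testing between two planted distributions.

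We make two contributions.

(i) We establish the boundaries (1.1). To our knowledge, these are the first matching high-dimensional bounds for the noise rate in this model. The two hypotheses in our lower bound can both be easy to distinguish from pure noise. We therefore condition on the label-weighted average of the data and bound the overlap of two posterior draws given that average.

(ii) We find the exact limiting risk of testing for label noise. It is attained by the variance or the skewness of a single projection.

**Notation.** Limits are taken as $d\to\infty$, and $n,s,\alpha,\theta$ may depend on $d$. We write $a\ll b$ for $a/b\to0$, and $a\lesssim b$ for $a\le Cb$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\Phi$ is the standard normal distribution function.

## 2 Background

### 2.1 Problem Setup

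We observe $n$ independent copies $(y_i,x_i)$ of

$$
Y=\xi Z,\qquad X=m+Z\mu+\Sigma^{1/2}G .
$$

The variables $Z,\xi\in\{\pm1\}$ and $G\sim N(0,I)$ are independent, with $\mathbb EZ=0$ and $\mathbb E\xi=\alpha_\star$. From now on $\alpha_\star$ is the true degree of supervision and $\alpha$ is its order of magnitude.

Fix a constant $\kappa\ge4$. For $0<\alpha\le1$, $0<\theta\le1/2$ and $1\le s\le d$, let $\mathcal G$ be the set of parameters satisfying

$$
\alpha/2\le\alpha_\star\le\alpha,\qquad \theta\le\|\mu\|^2\le2\theta,\qquad \|\mu\|_0\le s,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I .
$$

The center $m$ is arbitrary. The signal strength $4\mu^\top\Sigma^{-1}\mu$ of Yi et al. is of order $\theta$. An estimator may depend on $\mathcal G$, and it receives $\Sigma$ only when $k=2$.

**Definition 2.1.** An estimator $\hat\alpha$ is *consistent* if $\hat\alpha/\alpha_\star\to1$ in probability, uniformly over $\mathcal G$.

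### 2.2 Computational Model

Yi et al. use a statistical query oracle, which may move each answer adversarially by its standard error. Our estimator aggregates many shifts that are each far smaller than a standard error, so we use low-degree polynomials instead (see Wein, 2025).

Let $S=n^{-1/2}\sum_iy_ix_i$. Let $\mathcal F_D$ consist of the polynomials of degree at most $D$ in the covariates whose coefficients are arbitrary measurable functions of $S$ and the labels. For two laws of the sample, put

$$
\chi^2_D(P,Q)=\sup\{(\mathbb E_Pf-\mathbb E_Qf)^2:\ f\in\mathcal F_D,\ \mathbb E_Qf^2\le1\}.
$$

**Definition 2.2.** The laws $P,P'$ are *$D$-indistinguishable* if there are laws $\tilde P,\tilde P',Q,Q'$ for which

$$
{\rm TV}(P,\tilde P)+\chi_D^2(\tilde P,Q)+{\rm TV}(Q,Q')+\chi_D^2(\tilde P',Q')+{\rm TV}(\tilde P',P')\to0 .
$$

When $D$ is a power of $d$, the low-degree heuristic predicts that no efficient test detects any of these five steps. This is evidence of hardness. It is not a proof against all algorithms, and the heuristic has counterexamples in other problems (Buhai et al., 2025).

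## 3 Main Results

### 3.1 Information-theoretic Limits

We begin with the lower bound.

**Theorem 3.1.** If $n\ll n^*$, then

$$
\liminf\ \inf_{\hat\alpha}\ \sup_{\mathcal G}\ \mathbb P\big(|\hat\alpha/\alpha_\star-1|>0.04\big)\ge1/2 .
$$

For the upper bound, we choose a unit vector $w$ from the first half of the sample. On the second half, let $V_i=\langle w,x_i-\bar x\rangle$, write $\hat{\mathbb E}$ for the sample average, and compute

$$
\begin{aligned}
A_1&=\hat{\mathbb E}[yV],& A_2&=\hat{\mathbb E}V^2-w^\top\Sigma w,\\
A_3&=\hat{\mathbb E}[yV^3]-3A_1\hat{\mathbb E}V^2,& A_4&=\hat{\mathbb E}V^4-3(\hat{\mathbb E}V^2)^2 .
\end{aligned}
$$

With $u=\langle w,\mu\rangle$, the population values are $\alpha_\star u$, $u^2$, $-2\alpha_\star u^3$ and $-2u^4$. We therefore set

$$
\hat\alpha=\frac{|A_1|}{\hat u},\qquad
\hat u^2=\begin{cases}|A_2|,&k=2,\\ |A_3/(2A_1)|,&k=4,\ |A_3|\ge|A_4|,\\ |A_4/2|^{1/2},&k=4,\ |A_3|<|A_4|.\end{cases}\tag{3.1}
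$$

We consider two choices of $w$.

*Label direction.* Group the first half into $n'$ pairs, and let $\tilde S=n'^{-1/2}\sum(y-y')(x-x')/2$. Soft-threshold the coordinates of $\tilde S$ at level $\lambda=\alpha\sqrt{n'\theta/s}/8$, and normalize.

*Search direction.* Let $\Delta,\Delta'$ be independent differences of two covariates. For a unit vector $e$, put

$$
\Gamma(e)=\begin{cases}\langle e,\Delta\rangle^2/2-e^\top\Sigma e,&k=2,\\ \big(3\langle e,\Delta\rangle^2\langle e,\Delta'\rangle^2-\langle e,\Delta\rangle^4\big)/4,&k=4.\end{cases}
$$

The vector $\Delta$ has covariance $2(\Sigma+\mu\mu^\top)$ and fourth cumulant $-4\mu^{\otimes4}$, so $\mathbb E\Gamma(e)=\langle e,\mu\rangle^k$. Let $w$ maximize a median-of-means estimate of this expectation over a minimal $1/2$-net of the $s$-sparse unit vectors.

**Theorem 3.2.** Suppose $n\gg n_0$. The estimator (3.1) is consistent with the label direction if $n\gg n_{\rm lab}$, and with the search direction if $n\gg n_{\rm unl}$. Hence $n\gg n^*$ suffices.

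When $\ell\le s$, the label direction also works with $\lambda=0$. The estimator then uses none of $\alpha,\theta,s$.

For known covariance and $s\le d^{1/2-\delta}$, the setting of Yi et al., $n^*$ is their detection boundary together with the floor $n_0$. If $\alpha$ is constant and $\theta\ll1/(s\log d)$, this floor makes $\alpha_\star$ harder to estimate than the direction of $\mu$. For $s=d$ and constant $\alpha,\theta$, the order is reversed: with $n\ll d$, no estimated direction correlates with $\mu$ in the worst case, even with clean labels (see the remark after Lemma A.2).

### 3.2 Computational Limits

**Theorem 3.3.** Fix $\delta\in(0,1)$ and suppose $n_0\ll n\le d^{-\delta}(n_{\rm lab}\wedge\bar n_{\rm unl})$. There are two priors on $\mathcal G$, one with $\alpha_\star=\alpha$ and one with $\alpha_\star=\alpha/1.1$, whose sample laws are $D$-indistinguishable for $D=\lfloor d^{\delta/5}\rfloor$.

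The label direction takes time $O(nd)$, so only the search needs replacing.

*Spectral direction.* If $s<\sqrt d$, first use a quarter of the sample to estimate each $\mu_j^k$ by the median of means of $\Gamma(e_j)$. Keep the coordinates whose estimate exceeds $\frac12(\theta/2s)^{k/2}$. If $s\ge\sqrt d$, keep all coordinates. On another quarter of the sample, restricted to the kept coordinates, average independent copies of

$$
M=\begin{cases}\Delta\Delta^\top/2-\Sigma,&k=2,\\ \frac14\big[(\|\Delta'\|^2-\|\Delta\|^2)\Delta\Delta^\top+\langle\Delta,\Delta'\rangle(\Delta\Delta'^\top+\Delta'\Delta^\top)\big],&k=4.\end{cases}
$$

Let $w$ be the top eigenvector of the average.

**Theorem 3.4.** Fix $\delta>0$. If $n\gg n_0$ and $n\ge d^\delta\bar n_{\rm unl}$, then (3.1) is consistent with the spectral direction. Hence a consistent polynomial-time estimator exists whenever $n\ge d^\delta\bar n^*$.

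The quantity $n_{\rm lab}$ decreases with $\alpha$. Once it falls below $n_{\rm unl}$, the label direction is optimal among all estimators and the computational gap disappears.

### 3.3 Implication for Testing

The same argument gives exact constants. Fix $\alpha\in(0,1)$ and $\theta\in(0,1/2]$, let $s=d$, and test

$$
H_0:\ \alpha_\star=1,\ \mu\text{ arbitrary}\qquad\text{versus}\qquad H_1:\ \alpha_\star=\alpha,\ \theta\le\|\mu\|^2\le2\theta .
$$

Under both hypotheses $m$ is arbitrary and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. We fix the scale by requiring ${\rm tr}\,\Sigma^2\le d$.

Let $\bar x_{\pm1}$ be the means of the two observed classes, and let $w=(\bar x_1-\bar x_{-1})/2$. Using the whole sample, put

$$
V_i=\frac{y_i\langle w,x_i-\bar x_{y_i}\rangle}{(w^\top\Sigma w)^{1/2}},\qquad
T=\begin{cases}\sqrt{n/2}\,(\hat{\mathbb E}V^2-1),&k=2,\\ -\sqrt{n/6}\;\hat{\mathbb E}V^3/(\hat{\mathbb E}V^2)^{3/2},&k=4.\end{cases}
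$$

For $k=4$ the normalization cancels, so $T$ does not use $\Sigma$.

**Theorem 3.5.** Suppose that the quantity

$$
\frac{(1-\alpha^2)\alpha^2\theta^2}{\sqrt2}\cdot\frac{n^{3/2}}{d}\quad(k=2),\qquad
\sqrt{\tfrac23}\,(1-\alpha^2)\alpha^4\theta^3\cdot\frac{n^2}{d^{3/2}}\quad(k=4)
$$

converges to $h\in(0,\infty)$. Then the minimax sum of type-I and type-II errors converges to $2\Phi(-h/2)$. The test $\mathbb 1\{T>h/2\}$ attains this limit.

## A Proofs of the Main Results

Throughout, put

$$
L=n\alpha^2\theta,\qquad N=n\theta^k+L,\qquad H=s\log(ed/s),\qquad J(x)=\alpha^2x\wedge F(x).
$$

Note that $\log d\le H\le d$. For $c\ge1$, multiplying the argument of $F$ or $J$ by $c$ multiplies its value by a factor in $[c,c^4]$. The definitions also give

$$
nJ(\theta\ell/d)=L/\ell,\qquad nF(\theta\ell/d)=L/\ell\ \text{ if }\ell>\sqrt d,\qquad nF(\theta x)\le4Nx^2\ \text{ for }0\le x\le2.\tag{A.1}
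$$

### A.1 Proof of Theorem 3.1

It suffices to construct priors with $\alpha_\star=\alpha$ and $\alpha_\star=\alpha/1.1$ whose sample laws have total variation distance $o(1)$.

Set $m=0$. The vectors $W_i=y_ix_i$ have law $N(\xi_i\mu,\Sigma)$ given $\xi_i$. The labels are fair coins independent of $(W_i)$, so we may ignore them. For $a\in\{\alpha,\alpha/1.1\}$, $t\in[1,1.1]$ and an $s$-sparse unit vector $v$, take

$$
\alpha_\star=a,\quad \mu=\sqrt\vartheta\,v,\quad \vartheta=\frac{t^2\alpha^2\theta}{a^2},\quad \Sigma=I-\tau vv^\top,\quad \tau=\begin{cases}0,&k=2,\\(1-a^2)\vartheta,&k=4.\end{cases}\tag{A.2}
$$

Since $\theta\le\vartheta\le1.47\,\theta<3/4$, these parameters lie in $\mathcal G$. The mean of $W_i$ does not depend on $a$. When $k=4$, its covariance is $I$.

After passing to a subsequence, either $n\ll n_0$ or $n_0\ll n^*$. It is therefore enough to treat three cases.

**Case (i): $L\to0$.** Here take $\mu=\sqrt\theta e_1$ and $\Sigma=I$ for both values of $a$. The density of $W_i$ relative to its law at $a=0$ is $1+a\tanh(\sqrt\theta W_{i1})$. The $\chi^2$-divergence per sample is at most $a^2\theta(1+\theta)=o(1/n)$. Both sample laws are thus within $o(1)$ of the same law.

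**Case (ii): $nF(\theta)\to0$.** Use (A.2) with $t=1$ and $v=e_1$. By Hermite expansion, the $\chi^2$-divergence of $W_i$ from $N(\alpha\sqrt\theta e_1,I)$ is $\sum_{j\ge1}\vartheta^jb_j^2/j!$, where

$$
\sum_j b_jz^j/j!=e^{-\tau z^2/(2\vartheta)}\,\mathbb Ee^{z(\xi-a)} .
$$

The coefficients $b_j$ do not depend on $\vartheta$, and $b_1=0$. If $k=4$, then also $b_2=0$ and $|b_3|\le2a$. By Lemma C.1 with $\rho=1$, the series is bounded at $\vartheta=3/4$, uniformly in $a$. Its terms of order at least $j$ therefore sum to $O(\theta^j)$ for $j=2,4$. The divergence is $O(F(\theta))=o(1/n)$, and we conclude as in Case (i).

**Case (iii): $n_0\ll n^*$.** Enlarging $n$ only helps the estimator, so assume $n_0\ll n\ll n_{\rm lab}\wedge n_{\rm unl}$. Then $L\to\infty$. Also $\ell\le d$ eventually, since otherwise $n_{\rm lab}\le1/J(\theta\ell/d)\le n_0$.

*The prior.* Form $s$ disjoint blocks of $b=\lfloor d/s\rfloor$ coordinates. In each block, independently, place $\pm s^{-1/2}$ with uniform sign at a uniform position. Call the resulting vector $v$. Independently, let $t$ be uniform on $[1,1+t_0]$ with $t_0=0.1$. Let $P_a$ be the resulting sample law.

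Write $\bar\xi=n^{-1}\sum_i\xi_i$. Let $\omega\to\infty$ slowly, with $\omega^2\ll L$, and let $\tilde P_a$ be $P_a$ conditioned on

$$
\mathcal E=\{|\bar\xi-a|\le\omega/\sqrt n\}.
$$

Then ${\rm TV}(P_a,\tilde P_a)\le\omega^{-2}$, and $\bar\xi/a\to1$ uniformly on $\mathcal E$.

*The reference law.* Apply an orthogonal transformation to the sample index that sends $(W_i)$ to $S$ and a matrix $R\in\mathbb R^{(n-1)\times d}$. Given $(t,\xi,v)$, the vector $S$ and the rows of $R$ are independent, with laws

$$
S\sim N(\sqrt{n\vartheta}\,\bar\xi v,\Sigma),\qquad R_i\sim N(z_iv,\Sigma).
$$

Here $z\in\mathbb R^{n-1}$ lists the coordinates of $\sqrt\vartheta(\xi-\bar\xi\mathbf 1)$ in an orthonormal basis of $\mathbf 1^\perp$. Let $Q_a$ be the law under which $S$ is distributed as under $\tilde P_a$ and $R$ is an independent standard Gaussian matrix.

We can write $S=\sqrt L\,\varphi(t)v+(I-vv^\top)G$, where

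$$
\varphi(t)=t\bar\xi/a+g\sqrt{(1-\tau)/L},
$$

and $g,G$ are standard Gaussian and independent of everything else. For $|g|\le L^{1/4}$, we have $\varphi(t)-t=o(t_0)$ and $\varphi'(t)=1+o(1)$ uniformly. By a change of variables, $\varphi(t)$ is within $o(1)$ in total variation of the uniform law on $[1,1+t_0]$. That law does not depend on $a$, so for any two values $a,a'$,

$$
{\rm TV}(Q_a,Q_{a'})\to0.\tag{A.3}
$$

*The conditional second moment.* Given $(t,\bar\xi)$, the vector $\xi$ is uniform among sign vectors with mean $\bar\xi$, independently of $(v,S)$. Hence the density of $R$ given $(t,\bar\xi,v,S)$, relative to the standard Gaussian law, has the form $\Lambda(Rv)$, where $\Lambda$ depends only on $(t,\bar\xi)$.

Let $c_j\ge0$ be the squared norm of the degree-$j$ Hermite component of $\Lambda$, so that $c_0=1$. For standard Gaussian $R$,

$$
\mathbb E[\Lambda(Rv)\Lambda(Rv')]=K(\langle v,v'\rangle),\qquad K(\rho)=\sum_jc_j\rho^j .
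$$

Now let $\rho=\langle v,v'\rangle$, where $v,v'$ are independent draws from the posterior given $(t,\bar\xi,S)$. Revealing $(t,\bar\xi)$ can only increase a divergence. Given $S$ and the labels, each $f\in\mathcal F_D$ is a polynomial of degree at most $D$ in $R$. Therefore

$$
\chi^2(\tilde P_a,Q_a)\le\mathbb EK(\rho)-1,\qquad \chi_D^2(\tilde P_a,Q_a)\le\mathbb E\sum_{j=1}^Dc_j\rho^j.\tag{A.4}
$$

The next two lemmas, proved in §B, control the kernel and the overlap.

**Lemma A.1.** Let $\bar\tau=(1-\bar\xi^2)\vartheta$. Uniformly over $|\rho|\le1$,

$$
\log K(\rho)=\tfrac n2(\bar\tau-\tau)^2\rho^2+\tfrac23n\bar\xi^2(1-\bar\xi^2)^2\vartheta^3\rho^3+O(\rho^2+n\theta^4\rho^4).
$$

In particular, on $\mathcal E$ we have $\log K(\rho)\le\Psi(\rho):=C[\omega^2\rho^2+nF(\theta|\rho|)]$.

**Lemma A.2.** Condition on $(t,\bar\xi)$ and put $\beta=n\vartheta\bar\xi^2/s$. There is an average $\rho^\circ$ of $s$ independent, identically distributed variables in $\{-1,0,1\}$, with mean $\varepsilon$ and second moment $p$, such that

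$$
0\le\varepsilon\le\frac{e^{4\beta}-1}{4b},\qquad p\le\frac{e^{4\beta}}b,\qquad \mathbb E\phi(\rho)\le2\big(\mathbb E\phi(\rho^\circ)^2\big)^{1/2}\ \text{ for all }\phi\ge0 .
$$

*Remark.* With clean labels and $\Sigma=I$, the statistic $S$ is sufficient. Every estimated unit vector $w$ then satisfies $\mathbb E\langle w,v\rangle^2\le\mathbb E\|\mathbb E[vv^\top\mid S]\|\le(\mathbb E\rho^2)^{1/2}$. For $s=d$ and $n\ll d$, the lemma shows that this tends to zero.

On $\mathcal E$ we have $\beta\le2L/s=o(\log(1+\ell/s))$. Since $(1+y)^\eta-1\le\eta y$ for $0\le\eta\le1$, it follows that $\varepsilon=o(\ell/d)$. Also $p\le1\wedge[(1+d/s)^{o(1)}/b]$, so $\log(e/p)\gtrsim\log(ed/s)$. By Lemma C.2, $\rho^\circ-\varepsilon$ is sub-Gaussian with variance proxy $O(1/H)$.

Using $|\rho|\le2(\varepsilon\vee|\rho-\varepsilon|)$ and (A.1), we obtain

$$
\Psi(\rho)\lesssim\omega^2\varepsilon^2+nF(\theta\varepsilon)+(\omega^2+N)(\rho-\varepsilon)^2.\tag{A.5}
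$$

Our assumptions give $N=o(H)$ and $L=o(\ell)$. By (A.1), $nF(\theta\varepsilon)$ is at most $L/\ell$ if $\ell>\sqrt d$, and at most $4N/d$ if $\ell=\sqrt d$. In both cases it tends to zero.

If $\omega$ grows slowly enough, (A.5) thus reads $\Psi(\rho)\le o(1)+o(H)(\rho-\varepsilon)^2$, uniformly over $(t,\bar\xi)$. Hence $\mathbb E(e^{\Psi(\rho^\circ)}-1)^2\to0$. Lemma A.2 and (A.4) give $\chi^2(\tilde P_a,Q_a)\to0$. Together with (A.3), this proves ${\rm TV}(P_\alpha,P_{\alpha/1.1})\to0$. ∎

### A.2 Proof of Theorem 3.2

Condition on $w$. Each $A_j$ is a polynomial in sample averages of variables with uniformly bounded second moments. It therefore differs from its population value by $O_P(n^{-1/2})$, uniformly over $\mathcal G$ and $w$.

Suppose $nJ(u^2)\to\infty$ in probability. Then $A_1$ has relative error $o_P(1)$. The same is true of $A_2$ when $k=2$, and of whichever of $A_3,A_4$ is larger in absolute value when $k=4$. So (3.1) is consistent provided that

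$$
nJ(\langle w,\mu\rangle^2)\to\infty\quad\text{in probability}.\tag{A.6}
$$

Since $n\gg n_0$, this holds whenever $\langle w,\mu\rangle^2\gtrsim\theta$ with probability tending to one.

**Label direction.** Write $\tilde S=\nu+\zeta$ with $\nu=\sqrt{n'}\alpha_\star\mu$. Then $\|\nu\|^2\asymp L\to\infty$, and every unit projection of $\zeta$ is centered and sub-Gaussian with a constant parameter. Let $\tilde w$ be the thresholded vector. Since $\lambda\sqrt s\le\|\nu\|/4$, with probability tending to one,

$$
\langle\tilde w,\nu\rangle\ge\|\nu\|^2+\langle\zeta,\nu\rangle-\lambda\|\nu\|_1\ge\|\nu\|^2/2 .
$$

The bound $|\tilde w_j|\le|\nu_j|+(|\zeta_j|-\lambda)_+$ gives $\mathbb E\|\tilde w\|^2\lesssim L+de^{-cL/s}$. With $x=L/s$, $y=\ell/s$ and $q=xe^{cx}/y$, it follows that

$$
\langle w,\mu\rangle^2\ge\theta\,(1\wedge q\ell/d)\big/O_P(1).
$$

By assumption, $x/\log(1+y)\to\infty$. Along terms with $y\le1$, this gives $x/y\to\infty$. Along terms with $y>1$, it gives $x\to\infty$ and eventually $e^{cx}\ge y^2$. In both cases $q\ge1$ eventually and $qx/y\to\infty$. By (A.1),

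$$
nJ(\theta q\ell/d)\ge q\,nJ(\theta\ell/d)=qx/y\to\infty .
$$

Since also $nJ(\theta)\to\infty$, (A.6) follows. If $\ell\le s$, only the case $y\le1$ occurs, and the argument works with $\lambda=c=0$.

**Search direction.** The net has between $d$ and $e^{O(H)}$ elements, and each $\Gamma(e)$ has bounded variance. By Lemma C.3, with probability tending to one all estimates have error $O(\sqrt{H/n})=o(\theta^{k/2})$. Some element of the net satisfies $\langle e,\mu\rangle\ge\frac78\|\mu\|$. The maximizer therefore satisfies $\langle w,\mu\rangle^2\gtrsim\theta$. ∎

### A.3 Proof of Theorem 3.3

Use the laws of Case (iii) in §A.1. As there, $L\to\infty$, $\ell\le d$ and (A.3) holds. It remains to bound the second expression in (A.4).

Put $\bar s=s\wedge\sqrt d$, so that $s\le\bar s^2$. The assumptions give

$$
L\le d^{-\delta}\big(\ell\wedge s\log(1+d)\big),\qquad n\theta^k\le d^{-\delta}\bar s^k .
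$$

Thus $\beta\to0$, and Lemma A.2 gives $\varepsilon\lesssim d^{-\delta}\ell/d$ and $p\lesssim s/d$. By Lemma C.2,

$$
(\mathbb E|\rho^\circ|^{2D})^{1/(2D)}\le r:=C\big(d^{-\delta}\ell/d+D/\bar s\big).
$$

Because $1\ll nF(\theta)\lesssim d^{-\delta}\bar s^4\log d$, we have $D/\bar s\to0$, and hence $r\to0$. Moreover,

$$
nF(\theta D/\bar s)\le n\theta^k(D/\bar s)^k+L(D/\bar s)^3\lesssim d^{-\delta}D^4\log d\to0 .
$$

If $\ell>\sqrt d$, then $nF(\theta\ell/d)=L/\ell\to0$. If $\ell=\sqrt d$, then $\ell/d\le D/\bar s$. In either case $nF(\theta r)\to0$, so $\Psi(r)\to0$ when $\omega$ grows slowly enough.

Since the $c_j$ are nonnegative,

$$
\sum_{j=1}^Dc_j|\rho|^j\le(K(r)-1)\big(1\vee(|\rho|/r)^D\big).
$$

By Lemmas A.1 and A.2, the expectation of the right side is at most $2\sqrt2\,(e^{\Psi(r)}-1)\to0$. ∎

### A.4 Proof of Theorem 3.4

All statements hold with probability tending to one. If $s<\sqrt d$, Lemma C.3 bounds every screening error by $O(\sqrt{\log d/n})=o((\theta/s)^{k/2})$. The kept set then lies in the support of $\mu$ and contains every $j$ with $\mu_j^2\ge\theta/(2s)$. For every $s$, we are therefore left with the same model in dimension $d'\le\bar s^2$, and $d'\le s$ if $s<\sqrt d$, with $\|\mu\|^2\ge\theta/2$.

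Let $\Omega={\rm Cov}(\Delta)$. The fourth cumulant of $\Delta$ gives

$$
\mathbb E[\|\Delta\|^2\Delta\Delta^\top]=({\rm tr}\,\Omega)\Omega+2\Omega^2-4\|\mu\|^2\mu\mu^\top .
$$

Hence $\mathbb EM=\|\mu\|^{k-2}\mu\mu^\top$ for both values of $k$.

The vector $\Delta$ is a bounded vector plus a Gaussian vector with bounded covariance. For each fixed $q\ge2$, the variables $\|\Delta\|$, $\langle\Delta,\Delta'\rangle$ and $\|\Delta\|^2-\|\Delta'\|^2$ thus have $L^q$ norms $O(\sqrt{d'})$. Unit projections of $\Delta$ have $L^q$ norms $O(1)$. By Hölder's inequality, both $\|\mathbb EM^2\|$ and $(\mathbb E\|M\|^q)^{1/q}$ are $O(d'^{k/2})=O(\bar s^k)$.

By Lemma C.4, the average of the matrices $M$ has expected spectral error of order at most

$$
\sqrt{\bar s^k\log d/n}+\bar s^k\,n^{1/q-1}\log d .
$$

Since $n\ge d^\delta\bar s^k/\theta^k$, this is $o(\theta^{k/2})$ when $q$ is large enough in terms of $\delta$. The top eigenvector then satisfies $\langle w,\mu\rangle^2\gtrsim\theta$, and (A.6) applies. ∎

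### A.5 Proof of Theorem 3.5

**Upper bound.** Consider any sequence of parameters. Given $(y,\xi)$, the class means are independent of the within-class residuals. Consequently $(V_i)$ has the law of the within-class centering of

$$
V_i^\circ=u(\xi_i-\alpha_\star)+g_i,\qquad u=\langle w,\mu\rangle/(w^\top\Sigma w)^{1/2},
$$

where the $g_i$ are independent standard Gaussians, independent of $(y,\xi,w)$. Under $H_0$ the first term vanishes.

Under $H_1$, the vector $w$ is $(\alpha+o_P(1))\mu$ plus Gaussian noise with covariance $(1+o_P(1))\Sigma/n$. Since $1\ll n\ll d$,

$$
u=(1+o_P(1))\,\alpha\|\mu\|^2\sqrt{n/{\rm tr}\,\Sigma^2}=o_P(1).
$$

The class means of $V^\circ$ are $O_P(n^{-1/2})$. Under either hypothesis, up to errors $o_P(n^{-1/2})$, we may therefore replace $\hat{\mathbb E}V^2$ by $\hat{\mathbb E}V^{\circ2}$, and $\hat{\mathbb E}V^3$ by $\hat{\mathbb E}[V^{\circ3}-3V^\circ]$. On expanding in $u$, the mixed terms are centered averages multiplied by $u$ or $u^2$. Thus

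$$
\begin{aligned}
\hat{\mathbb E}V^2&=\hat{\mathbb E}g^2+u^2\,\hat{\mathbb E}(\xi-\alpha_\star)^2+o_P(n^{-1/2}),\\
\hat{\mathbb E}V^3&=\hat{\mathbb E}[g^3-3g]+u^3\,\hat{\mathbb E}(\xi-\alpha_\star)^3+o_P(n^{-1/2}).
\end{aligned}
$$

Under $H_1$, the second and third central moments of $\xi$ are $1-\alpha^2$ and $-2\alpha(1-\alpha^2)$. So $T\Rightarrow N(0,1)$ under $H_0$, while under $H_1$ it has an additional shift of at least $h-o_P(1)$. The shift tends to $h$ when $\|\mu\|^2\to\theta$ and ${\rm tr}\,\Sigma^2/d\to1$. The risk of the test is therefore at most $2\Phi(-h/2)+o(1)$.

**Lower bound.** Use the construction of §A.1 with $b=1$, $\omega=\log d$, $t_0=1/\log d$ and $a\in\{1,\alpha\}$. These two priors are supported on $H_0$ and $H_1$ respectively. We have $P_1=Q_1$, and the proof of (A.3) gives ${\rm TV}(Q_1,Q_\alpha)\to0$. It remains to compare $P=\tilde P_\alpha$ with $Q=Q_\alpha$.

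Lemma A.2 gives $\varepsilon\le(1+o(1))L/d$. Since $L\gg\sqrt d$, it also gives $|\rho|\le(1+o_P(1))L/d$. Substituting into Lemma A.1 yields $\log K(\rho)\le h^2+o_P(1)$. The quadratic term supplies $h^2$ when $k=2$, and the cubic term does so when $k=4$.

By (A.5), $\Psi(\rho)\le O(1)+o(d)(\rho-\varepsilon)^2$. Lemmas A.2 and C.2 then give $\mathbb EK(\rho)^2=O(1)$, so $K(\rho)$ is uniformly integrable. By (A.4), the likelihood ratio $\mathcal L=dP/dQ$ satisfies

$$
\limsup\mathbb E_Q\mathcal L^2\le e^{h^2}.
$$

We finish by matching second moments, as in small subgraph conditioning (Janson, 1995). The first part of the proof shows that $T\Rightarrow N(0,1)$ under $Q$ and $T\Rightarrow N(h,1)$ under $P$. Put $f(x)=e^{hx-h^2/2}$ and $f_B=f\wedge B$. For $g\sim N(0,1)$,

$$
\limsup\mathbb E_Q(\mathcal L-f_B(T))^2\le e^{h^2}-2\mathbb E[f(g)f_B(g)]+\mathbb Ef_B(g)^2=\mathbb E(f(g)-f_B(g))^2 .
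$$

Letting $B\to\infty$ gives ${\rm TV}(P,Q)\to\frac12\mathbb E|f(g)-1|=1-2\Phi(-h/2)$. Every test therefore has risk at least $2\Phi(-h/2)-o(1)$. ∎

## B Proofs for Technical Lemmas

### B.1 Proof of Lemma A.1

Let $z'$ be an independent copy of $z$ given $(t,\bar\xi)$. Both vectors have squared norm $n\bar\tau$. Put $q=\tau^2\rho^2\le9/16$ and $\lambda=\rho/(1-q)$. Applying Lemma C.1 to each row gives

$$
\log K(\rho)=-\frac{n-1}2\log(1-q)-\frac{n\tau\bar\tau\rho^2}{1-q}+\log\mathbb Ee^{\lambda\vartheta U}.
$$

Here $U=\sum_i\eta_i\eta_{\sigma(i)}$, with $\eta=\xi-\bar\xi\mathbf 1$ and $\sigma$ a uniform permutation. Using $\sum_i\eta_i=0$ and summing over patterns of equal indices, we find

$$
\mathbb EU=0,\qquad \mathbb EU^2=\frac{(\sum\eta_i^2)^2}{n-1},\qquad \mathbb EU^3=\frac{n(\sum\eta_i^3)^2}{(n-1)(n-2)},
$$

where $\sum\eta_i^2=n(1-\bar\xi^2)$ and $\sum\eta_i^3=-2n\bar\xi(1-\bar\xi^2)$.

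The variable $U/4$ is a centered hypergeometric variable. By Lemma C.5, the fourth derivative of its log moment generating function is $O(n)$ on the whole real line. Taylor's theorem gives

$$
\log\mathbb Ee^{\lambda\vartheta U}=\tfrac n2\bar\tau^2\lambda^2+\tfrac23n\bar\xi^2(1-\bar\xi^2)^2\vartheta^3\lambda^3+O(\rho^2+n\theta^4\rho^4).
$$

Replacing $1/(1-q)$ by $1$, $-\log(1-q)$ by $q$, and $n-1$ by $n$ adds errors of the same order. The three quadratic terms then sum to $\frac n2(\bar\tau-\tau)^2\rho^2$, which proves the expansion.

For $k=2$, every term is $O(n\theta^2\rho^2+\rho^2)$. For $k=4$, on $\mathcal E$ we have $n(\bar\tau-\tau)^2=n\vartheta^2(a^2-\bar\xi^2)^2\le4\omega^2$ and $\bar\xi\le2\alpha$. This proves the bound by $\Psi$. ∎

### B.2 Proof of Lemma A.2

Let $\rho^\circ$ be the overlap of two posterior draws in the model $S=\sqrt{s\beta}\,v+N(0,I)$. In this model the blocks are independent, and each contributes $0$ or $\pm1$ to $s\rho^\circ$. Within a block, position $j$ with sign $\pm$ has posterior probability

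$$
\frac{e^{\pm\sqrt\beta S_j}}{2\sum_l\cosh(\sqrt\beta S_l)} .
$$

Therefore

$$
\varepsilon=\mathbb E\frac{\sum_j\sinh^2(\sqrt\beta S_j)}{(\sum_l\cosh(\sqrt\beta S_l))^2},\qquad
p=\mathbb E\frac{\sum_j\cosh^2(\sqrt\beta S_j)}{(\sum_l\cosh(\sqrt\beta S_l))^2}.
$$

The denominators are at least $b^2$, and $\mathbb E\cosh(2\sqrt\beta S_j)\le e^{2\beta}\cosh(2\beta)=(e^{4\beta}+1)/2$. This gives the bounds on $\varepsilon$ and $p$.

When the noise covariance is $I-\tau vv^\top$, the pair $(v,S)$ has a density $f\le(1-\tau)^{-1/2}\le2$ relative to the isotropic model. Write $\mathbb E^\circ$ for expectation in the isotropic model, and let $\bar f=\mathbb E^\circ[f\mid S]$. The triple $(S,v,v')$ has density $f(v,S)f(v',S)/\bar f$. By the Cauchy–Schwarz inequality,

$$
\mathbb E^\circ[f(v,S)f(v',S)\phi\mid S]\le\mathbb E^\circ[f^2\mid S]\;\mathbb E^\circ[\phi^2\mid S]^{1/2}\le2\bar f\;\mathbb E^\circ[\phi^2\mid S]^{1/2}.
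$$

Divide by $\bar f$, take expectations and apply Jensen's inequality. ∎

## C Supporting Lemmas

**Lemma C.1** (Mehler's formula). Let $\Lambda_z$ be the density of $N(z,1-\tau)$ relative to $N(0,1)$, where $0\le\tau<1$. If $g,g'$ are jointly Gaussian and standard, with correlation $\rho$, then

$$
\mathbb E[\Lambda_z(g)\Lambda_{z'}(g')]=(1-\tau^2\rho^2)^{-1/2}\exp\frac{2\rho zz'-\tau\rho^2(z^2+z'^2)}{2(1-\tau^2\rho^2)} .
$$

**Lemma C.2** (Hoeffding and Bernstein inequalities; Vershynin, 2018, Chapter 2). Let $\rho^\circ$ be the average of $s$ independent copies of $\zeta\in\{-1,0,1\}$, with $\mathbb E\zeta=\varepsilon$ and $\mathbb E\zeta^2=p$. Since $\mathbb E\exp(\zeta^2\log(e/p))\le1+e$, the variable $\rho^\circ-\varepsilon$ is sub-Gaussian with variance proxy $C/(s\log(e/p))$. For $q\ge1$, its $L^q$ norm is at most $C(\sqrt{qp/s}+q/s)$.

**Lemma C.3** (Median of means). Suppose we have $n$ independent copies of a random vector with $B\ge2$ coordinates, each of variance at most $\sigma^2$, and that $n\ge\lceil16\log B\rceil$. Split the copies into $\lceil16\log B\rceil$ equal groups, discarding any remainder. With probability at least $1-1/B$, every coordinatewise median of the group means is within $C\sigma\sqrt{\log B/n}$ of the true mean.

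**Lemma C.4** (Tropp, 2016). For independent centered symmetric random matrices $M_i$ of dimension at most $d$,

$$
\mathbb E\Big\|\sum_iM_i\Big\|\lesssim\Big(\log(2d)\,\Big\|\sum_i\mathbb EM_i^2\Big\|\Big)^{1/2}+\log(2d)\,\big(\mathbb E\max_i\|M_i\|^2\big)^{1/2}.
$$

**Lemma C.5** (Vatutin and Mikhailov, 1982). A hypergeometric variable with population size $n$ has the law of a sum of at most $n$ independent Bernoulli variables.
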